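\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}{Procedure}
\newcommand{\eps}{\epsilon}
\newcommand{\jin}{\mathrm{in}}
\newcommand{\jout}{\mathrm{out}}

\title{An Almost-Tight Trade-Off Between Hops and Amortized Recourse\\ for Fully Dynamic Hop Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a hop set has to change when edges are inserted into and deleted from an undirected $n$-node graph with polynomially bounded positive integer weights. The \emph{amortized recourse} is the average number of hop set edges changed per update. Let $0<\gamma<1$ be a constant such that $1/\gamma$ is not an integer. For every sufficiently small fixed $\eps>0$ and all large $n$, the smallest $h$ for which an $(h,\eps)$-hop set can be maintained with amortized recourse $n^\gamma$ is
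\[
\Theta_\gamma\bigl((1/\eps)^{\lfloor 1/\gamma\rfloor}\bigr).
\]
For static hop sets of size $n^{1+\gamma}$, the exponent is known to be only about $\log(1/\gamma)$. Our upper bound is a deterministic polynomial-time algorithm. Our lower bound is unconditional. It holds on unweighted graphs, for hop sets of any size, and when all updates are known in advance.

We also show that, for $n^{-o(1)}\le\eps\le 1/\log n$, the best simultaneous bound on hops and amortized recourse is $2^{\Theta(\sqrt{\log n\log(1/\eps)})}$. This is the hop bound of the deterministic construction of Henzinger, Krinninger, and Nanongkai [STOC 2016]. Their bound has been greatly improved for static graphs, but it is the right one, up to the constant in the exponent, for hop sets that must change slowly.
\end{abstract}

\section{Introduction}

An \emph{$(h,\eps)$-hop set} of a graph is a set of additional weighted edges that shortens no distance and gives every connected pair of nodes a $(1+\eps)$-approximate shortest path with at most $h$ edges~\cite{Coh00}. Henzinger, Krinninger, and Nanongkai~\cite{HKN16} based their distributed shortest paths algorithm on two deterministic constructions. One selects centers by classifying nodes according to the sizes of their balls and taking ruling sets. The other builds a hop set from clusters of bounded radius. Its hop bound and its number of edges per node are both
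\begin{equation}\label{eq:hkn}
2^{O(\sqrt{\log n\,\log(\eps^{-1}\log n)})}.
\end{equation}

The trade-off between hops and \emph{size} is by now well understood. Following~\cite{EN16}, Elkin and Neiman~\cite{EN19} and Huang and Pettie~\cite{HP19} obtained $O(k/\eps)^k$ hops with $O(n^{1+1/(2^{k+1}-1)})$ edges. Abboud, Bodwin, and Pettie~\cite{ABP18} proved that $n^{1+1/(2^k-1)-\delta}$ edges require $\Omega_k(\eps^{-k})$ hops. For $\eps=1/\log n$, a linear number of edges thus gives $(\log n)^{O(\log\log n)}$ hops, far fewer than~\eqref{eq:hkn}.

The objects of~\cite{HKN16} are defined by conditions on balls, which suggests that they could be repaired locally when the graph changes. This leads to a different question: \emph{when one edge of the graph is inserted or deleted, how many edges of a hop set have to change?} This number, the \emph{recourse}, is a lower bound on the update time of any algorithm that keeps a hop set explicitly. It is also the number of updates passed on to any data structure that runs on top of the hop set. Size says little about it, since one deletion can invalidate many hop set edges and one insertion can create many new shortest paths. To our knowledge, the trade-off between hops and recourse has not been studied before.

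\subsection{Our Results}

We determine this trade-off for amortized recourse. All graphs are undirected and, in this overview, have polynomially bounded positive integer weights.

For all constants $k\ge1$ and $\delta>0$, we give a deterministic algorithm that maintains a hop set with $O(\eps^{-(k-1)})$ hops and amortized recourse $O(n^{1/k+\delta}/\eps)$. With an additional factor of $\log n$ in the number of hops, the recourse drops to $\tilde O(n^{1/k}/\eps)$ (Theorem~\ref{thm:upper}). The algorithm takes polynomial time per update, which we do not try to optimize.

Our main result is a matching lower bound. For fixed $k$, $\delta$, and $\eps\le1/(16k)$ and large $n$, any hop bound below $\frac14(16k\eps)^{-k}$ forces amortized recourse above $n^{1/k-\delta}$ (Theorem~\ref{thm:lower}). The proof exhibits one update sequence on an unweighted graph for which \emph{every} sequence of hop sets changes this often. Randomization, unlimited computation, unlimited size, and knowledge of the future therefore do not help.

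Together, the two bounds show that amortized recourse $n^\gamma$ corresponds to $\Theta_\gamma(\eps^{-\lfloor1/\gamma\rfloor})$ hops when $1/\gamma$ is not an integer and $\eps$ is small and fixed (Theorem~\ref{thm:constant}). The following table compares the thresholds with the static ones, up to factors $n^{\pm\delta}$.

\begin{center}
\begin{tabular}{l|cccc}
Hops & $\Theta(\eps^{-1})$ & $\Theta(\eps^{-2})$ & $\Theta(\eps^{-3})$ & $\Theta(\eps^{-k})$\\ \hline
Edges per node, static~\cite{ABP18,EN19,HP19} & $n^{1/3}$ & $n^{1/7}$ & $n^{1/15}$ & $n^{1/(2^{k+1}-1)}$\\
Amortized recourse (this paper) & $n^{1/2}$ & $n^{1/3}$ & $n^{1/4}$ & $n^{1/(k+1)}$
\end{tabular}
\end{center}

We also treat the regime of~\cite{HKN16}, in which $\eps=o(1)$. For $n^{-o(1)}\le\eps\le1/\log n$, the best simultaneous bound on hops and amortized recourse is $2^{\Theta(\sqrt{\log n\log(1/\eps)})}$ (Theorem~\ref{thm:subpoly}). This agrees with~\eqref{eq:hkn}.

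\subsection{Overview of Techniques}

\subsubsection{Slowly Changing Centers}

We use $k$ classes of centers, each smaller than the previous one by a factor of $K\approx n^{1/k}$. A center with few centers nearby has \emph{jumps} to all of them. A center with many centers nearby has a \emph{link} to the next class, which is chosen with a ruling set as in~\cite{HKN16}. This dichotomy and its stretch analysis go back to~\cite{EP04,TZ06}. A link is a detour, and for this reason each further class costs a factor of $O(k/\eps)$ in the number of hops.

To handle updates, we make their endpoints centers and rebuild periodically. This is a standard device~\cite{HK95} with known multilevel versions~\cite{CGH20,FGNS23}. Applied directly, it gives recourse about $K^2$, because a class of $N$ centers has $NK$ jumps and the next class overflows after $N/K$ updates. To reach $K$, we rebuild only the links that often. The jumps are spread over many time scales, and each scale works in a graph that only loses edges. A shortest path leaves that graph only at the endpoint of a recent update, where a faster scale takes over. This happens \emph{on} the path, so the additional time scales cause no detours and no further factors of $1/\eps$.

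\subsubsection{Switched Gadgets}

The static lower bound of~\cite{ABP18} nests layered graphs with unique paths~\cite{Hes03,AB17}. Each hard path of one level runs through about $1/\eps$ hard paths of the level below. A static hop set can ignore inner paths that the outer level does not use. The outer level must therefore use essentially all of them, and this roughly squares the size at every level.

In our construction an inner gadget has about $q^2$ hard paths, but the outer level uses only $q$ of them at a time. A single edge, called a \emph{switch}, selects which ones. Each level then multiplies the size by only $q^{1+o(1)}$. The update sequence runs through all settings of the switches like an odometer. A hop set edge that crosses a switch is useful only until that switch is moved. We charge each edge to the smallest block of the odometer that contains its lifetime, in the spirit of~\cite{PD06}. It turns out that short-lived and long-lived edges alike provide only a tiny fraction of the shortcuts needed.

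\subsection{Related Work}

The closest work is that of Ashvinkumar et al.~\cite{ABD25} on the \emph{sensitivity} of a static hop set, the largest number of its edges that bypass one node or edge of the graph. They achieve sensitivity $O(kn^{1/k}\log^2n)$ with $O((k/\eps)^k\log^2n)$ hops. From~\cite{ABP18} they derive a lower bound of $n^{1/(2^k-1)-\delta}$ for hop bounds below $c_k\eps^{-k}$. Sensitivity limits the edges invalidated by one deletion, but not the edges needed for the repair. Our results do not close their gap.

Hop sets under deletions only are constructed in~\cite{HKN14,LN22}. In the fully dynamic setting, Bergamaschi et al.~\cite{BHG21} prove conditional time lower bounds for near-additive spanners and emulators. Van den Brand, Forster, and Nazari~\cite{BFN22} maintain emulators of unweighted graphs using low-recourse hitting sets, and Haeupler, Long, and Saranurak~\cite{HLS24} maintain distance oracles with large constant stretch.

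\subsection{Organization}

Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:upper} gives the algorithm and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:tight} combines them in the two parameter regimes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Graphs are undirected, have a fixed set $V$ of $n\ge2$ nodes, and have weights in $\{1,\dots,W\}$. We write $d(u,v,G)$ for the distance between $u$ and $v$ in $G$, and $d^h(u,v,G)$ for the least weight of a path between them with at most $h$ edges. Logarithms have base $2$ unless indicated, and $\tilde O(\cdot)$ hides factors polylogarithmic in $n$.

\begin{definition}
A set $F$ of edges on $V$ with finite weights is an \emph{$(h,\eps)$-hop set} of $G$ if every edge $(u,v)\in F$ has weight at least $d(u,v,G)$, and $d^h(u,v,G\cup F)\le(1+\eps)\,d(u,v,G)$ for all $u,v\in V$.
\end{definition}

The weight is part of the edge, so changing it amounts to a deletion and an insertion. We allow parallel edges in $F$. Keeping only the lightest edge of each pair at most doubles the number of changes.

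\subsection{Dynamic Model and Problem Formulation}

An \emph{update} inserts or deletes one edge. Let $G_t$ be the graph at time $t$, that is, after $t$ updates.

\begin{definition}
An algorithm \emph{maintains an $(h,\eps)$-hop set with amortized recourse $\rho$} if, for every initial graph and update sequence, it outputs an $(h,\eps)$-hop set $F_t$ of every $G_t$, and
\[
\sum_{t=1}^{T}|F_t\mathbin{\triangle}F_{t-1}|\le\rho T+C\qquad\text{for all }T,
\]
where $C$ does not depend on $T$. For a randomized algorithm the inequality is required in expectation.
\end{definition}

Our algorithm has $C=\rho n$. Our lower bounds allow any $C$.

\subsection{Toolkit}

Let $\ell\ge2$. A subset $D$ of a finite abelian group is \emph{$\ell$-convex} if, for $a,a_0,\dots,a_\ell\in D$, the equation $a_0+\dots+a_\ell=(\ell+1)a$ implies $a_0=\dots=a_\ell=a$. In particular, $a\mapsto(\ell+1)a$ is then injective on $D$. We need two standard examples, the first due to Behrend~\cite{Beh46}. Appendix~\ref{app:convex} contains the proof.

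\begin{lemma}\label{lem:convex}
\textup{(a)} For all integers $p\ge3$ and $N\ge1$, some abelian group of order at most $(2\ell+2)^p(pN)^{p/(p-2)}$ contains an $\ell$-convex set of size $N$.

\textup{(b)} For every integer $q\ge1$, the set $\{(\alpha,\alpha^2,\beta,\beta^2):1\le\alpha,\beta\le q\}$ is $\ell$-convex in $\mathbb Z_{(\ell+1)q^2}^4$.
\end{lemma}

\section{Deterministic Hop Set Maintenance}\label{sec:upper}

Fix $0<\eps\le1$ and integers $1\le k\le\log n$ and $2\le b\le n$. Set
\[
g=\Bigl\lceil\frac{\log_bn}{k}\Bigr\rceil,\qquad m=kg,\qquad K=b^g,\qquad\eta=\frac\eps3,\qquad\lambda=\Bigl\lceil\frac{576k}{\eps}\Bigr\rceil.
\]
Then $n^{1/k}\le K\le bn^{1/k}$ and $m\le k+\log_bn$. Until Section~\ref{sec:upperfinal} we also fix a distance range $R$ and maintain a set $F^R$ for the pairs at distance in $(R/2,R]$. For $0\le c\le k-1$, let $\Delta_c=2R/\lambda^{k-1-c}$.

For $0\le i\le m$, let $T_i=b^{m-i}$ and divide time into \emph{$i$-phases} $[0,T_i),[T_i,2T_i),\dots$. All notation refers to the current time $t$, and $G=G_t$. Suppose that the current $i$-phase started at time $\tau$. Let $U_i$ be the set of endpoints of updates $\tau+1,\dots,t$, and let $\hat G_i$ be $G_\tau$ without the edges that these updates deleted. Then
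\[
U_0\supseteq U_1\supseteq\dots\supseteq U_m=\emptyset\qquad\text{and}\qquad|U_i|\le2T_i.
\]
The graph $\hat G_i$ is a subgraph of $G$ and only loses edges during the phase. An edge of $G$ or of $G_\tau$ that has an endpoint outside $U_i$ has not been updated in the phase, so it belongs to $\hat G_i$.

\subsection{Selecting Centers and Links}

For $0\le c\le k-1$, the \emph{centers of class $c$} are the nodes of
\[
C_c=L_c\cup U_{cg},
\]
where $L_0=V$. For $c\le k-2$, Procedure~\ref{proc:centers} computes $L_{c+1}$ at the start of every $(c+1)g$-phase. If several of these phases start together, we process them by increasing $c$. Note that $C_c$ only grows during a $cg$-phase.

\begin{procedure}[\textsc{Centers}$(c)$]\label{proc:centers}\leavevmode
\begin{enumerate}
\item Let $X_c$ be the set of nodes of $C_c$ that have more than $6K$ nodes of $C_c$ within distance $2\Delta_c$ in $G$.
\item Choose a maximal set $S\subseteq X_c$ with pairwise distances greater than $4\Delta_c$. Compute a shortest-path forest rooted at $S$ on the nodes within distance $4\Delta_c$ of $S$. By maximality, it contains $X_c$.
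\item Start with $L_{c+1}=\emptyset$ and visit the forest from the leaves to the roots. If the current node $v$ is a root, or its subtree contains at least $6K$ unassigned nodes of $X_c$, add $v$ to $L_{c+1}$ and assign to it all unassigned nodes of $X_c$ in its subtree.
\item The \emph{route} of $x\in X_c$ is the forest path from $x$ to the node to which it is assigned.
\end{enumerate}
\end{procedure}

The set $X_c$ and the routes stay fixed during the phase. At every time, each $x\in X_c\setminus C_{c+1}$ has a \emph{link} to the first node of its route that lies in $C_{c+1}$. The weight of the link is the weight of this part of the route.

\begin{lemma}\label{lem:links}
We always have $|C_c|\le3T_{cg}$. A link from $x\in X_c$ to $y$ has weight between $d(x,y,G)$ and $4\Delta_c$. During $T$ updates, the links undergo $O(kK(T+n))$ changes in total.
\end{lemma}

\begin{proof}
We show $|L_c|\le T_{cg}$ by induction, which gives the first claim. We have $|L_0|=n\le K^k=T_0$. The balls of radius $2\Delta_c$ around the nodes of $S$ are disjoint, so $|S|\le|C_c|/(6K)$. Every other node of $L_{c+1}$ is assigned at least $6K$ nodes of $C_c$. Hence $|L_{c+1}|\le2\cdot3T_{cg}/(6K)=T_{(c+1)g}$.

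A route has weight at most $4\Delta_c$. All nodes before $y$ on the route of $x$ lie outside $U_{(c+1)g}$, so the part from $x$ to $y$ still exists in $G$. This proves the second claim.

A node outside $L_{c+1}$ lies on fewer than $6K$ routes. Within a phase, a link changes only when such a node on its route joins $U_{(c+1)g}$. One update therefore changes $O(K)$ links of class $c$. Replacing all these links at the start of a phase takes $O(\min(n,T_{cg}))$ changes, and this happens once every $T_{cg}/K$ updates.
\end{proof}

\subsection{Jumps Between Centers}

An index $i\in\{1,\dots,m\}$ \emph{belongs to class $c$} if $cg<i\le(c+1)g$. For such $i$, let
\[
B_i=\begin{cases}C_c&\text{if }i=cg+1,\\U_{i-1}&\text{otherwise,}\end{cases}
\]
and let $A_i$ be the value of $B_i$ at the start of the current $i$-phase. Every $i$-phase lies inside an $(i-1)$-phase. Therefore
\begin{equation}\label{eq:B}
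B_i=A_i\cup U_i\subseteq C_c\qquad\text{and}\qquad|B_i|\le3T_{i-1}=3bT_i.
\end{equation}

A node $x\in A_i$ is \emph{$i$-light} if at most $6K$ nodes of $A_i$ are within distance $2\Delta_c$ of $x$ in $\hat G_i$. There is an \emph{$i$-jump} $(x,y)$ whenever $x$ is $i$-light, $y\in B_i\setminus\{x\}$, and $d(x,y,\hat G_i)\le\Delta_c$. Its weight is $d(x,y,\hat G_i)$, rounded up to a power of $1+\eta$.

The set $F^R$ consists of all current links and jumps. Each of its edges has weight at least the distance in $G$ between its endpoints. The next lemma uses the monotonicity of sparse neighborhoods under deletions, as in~\cite{BC16}.

\begin{lemma}\label{lem:jumps}
There are always $O(mKn)$ jumps. During $T$ updates, they undergo $O(mbK\eps^{-1}\log(nW)\,(T+n))$ changes in total.
\end{lemma}

\begin{proof}
Fix an $i$-phase and a node $y$. Consider the first time in the phase at which some $i$-jump $(x_0,y)$ exists. Distances in $\hat G_i$ never decrease during the phase. Hence every $x$ that has an $i$-jump $(x,y)$ at any time of the phase is, at that first time, within distance $\Delta_c$ of $y$, and so within distance $2\Delta_c$ of $x_0$. Since $x_0$ is $i$-light, there are at most $6K$ such nodes $x$. By~\eqref{eq:B}, at most $6K\min(n,3bT_i)$ pairs are ever $i$-jumps in the phase.

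During the phase, a light node stays light and $B_i$ only grows. Each pair is therefore an $i$-jump during a single time interval, in which its weight changes $O(\eps^{-1}\log(nW))$ times. Summing over the at most $T/T_i+1$ phases and over all $i$ gives the bound.
\end{proof}

Jumps and links together have the following structural property.

\begin{lemma}\label{lem:dichotomy}
Let $x,y\in C_c$ with $d(x,y,G)\le\Delta_c$. At least one of the following holds.
\begin{enumerate}
\item[(1)] $F^R$ contains a path from $x$ to $y$ with at most $2g$ edges and weight at most $(1+\eta)\,d(x,y,G)$.
\item[(2)] $c\le k-2$, and $F^R$ contains a path from $x$ or from $y$ to $C_{c+1}$ with at most $g$ edges and weight at most $6\Delta_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e=(c+1)g$. The sets $B_i\setminus U_i$ for $cg<i\le e$, together with $U_e$, partition $C_c$. Give the nodes of $B_i\setminus U_i$ \emph{rank} $i$ and the nodes of $U_e$ rank $e+1$. For $cg<i\le e$, the nodes of rank at least $i$ form $B_i$, those of rank greater than $i$ form $U_i$, and those of rank $i$ lie in $A_i$.

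Let $\pi$ be a shortest path from $x$ to $y$ in $G$. Place a pointer at each end, and repeat the following until the pointers meet.

If a pointer is at a node of rank $e+1$, stop. Then $U_e\neq\emptyset$, so $c\le k-2$ and the node lies in $C_{c+1}$. Otherwise let the pointers be at $x'$ and $y'$, named so that the rank $i$ of $x'$ is at most the rank of $y'$.

Suppose that $x'$ is not $i$-light. Then $c\le k-2$, because $|C_{k-1}|\le3K$. The current $e$-phase started within the current $i$-phase, and $x'$ was not $i$-light at that time either. Since $\hat G_i$ was then a subgraph of $G$ and $A_i\subseteq C_c$, Procedure~\ref{proc:centers} put $x'$ into $X_c$. So $x'$ lies in $C_{c+1}$ or has a link to it. Follow the link if there is one, and stop.

Suppose instead that $x'$ is $i$-light. Walk along $\pi$ from $x'$ towards $y'$, and let $z$ be the first node that lies in $U_i$ or equals $y'$. Then $z\in B_i$. Every edge between $x'$ and $z$ has an endpoint outside $U_i$ and so belongs to $\hat G_i$. Hence $(x',z)$ is an $i$-jump of weight at most $(1+\eta)\,d(x',z,G)$. Move the pointer to $z$. Now either the pointers have met or the rank at this pointer has increased.

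Each pointer leaves from nodes of strictly increasing ranks in $\{cg+1,\dots,e\}$, so it traverses at most $g$ edges, including a final link. If the pointers meet, (1) holds. Otherwise one of them reaches $C_{c+1}$ with total weight at most $(1+\eta)\Delta_c+4\Delta_c\le6\Delta_c$, and (2) holds.
\end{proof}

\subsection{Hop Reduction for One Distance Range}

\begin{lemma}\label{lem:range}
If $R/2<d(u,v,G)\le R$, then $d^h(u,v,G\cup F^R)\le(1+\eps)\,d(u,v,G)$ for $h=6m\lambda^{k-1}$.
\end{lemma}

\begin{proof}
Let $r_c=12\Delta_c/\lambda$. Define the \emph{type} of a node as the largest $c\le k-1$ for which $F^R$ contains a path from the node to $C_c$ with at most $cg$ edges and weight at most $r_c$. Every node has a type because $C_0=V$.

Let $u'$ and $v'$ be nodes of the same type $c$ with $d(u',v',G)\le\Delta_c/2$, and let $x,y\in C_c$ be the ends of their paths. Then $d(x,y,G)\le d(u',v',G)+2r_c\le\Delta_c$, so Lemma~\ref{lem:dichotomy} applies. Its second case would give $u'$ or $v'$ a larger type, because $r_c+6\Delta_c\le12\Delta_c=r_{c+1}$. The first case therefore holds, and $F^R$ connects $u'$ to $v'$ with at most $2cg+2g\le2m$ edges and weight at most
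\begin{equation}\label{eq:step}
(1+\eta)\bigl(d(u',v',G)+4r_c\bigr).
\end{equation}

We now traverse a shortest path $\pi$ from $u$ to $v$ in steps. A step that starts at a node $u'$ of type $c$ goes to the last node $v'$ of $\pi$ that has type $c$ and distance at most $\Delta_c/2$ from $u'$; possibly $v'=u'$. It uses the connection above and then, unless $v'=v$, the next edge of $\pi$.

The starting nodes of type $c$ are pairwise more than $\Delta_c/2$ apart on $\pi$. There are therefore at most $2R/\Delta_c=\lambda^{k-1-c}$ of them. The total number of edges is at most $(2m+1)\cdot2\lambda^{k-1}\le h$. The terms $4r_c$ in~\eqref{eq:step} add up to at most
\[
\sum_{c=0}^{k-1}\frac{2R}{\Delta_c}\cdot\frac{48\Delta_c}{\lambda}=\frac{96kR}{\lambda}\le\frac\eps3\,d(u,v,G).
\]
The total weight is thus at most $(1+\eps/3)^2\,d(u,v,G)\le(1+\eps)\,d(u,v,G)$.
\end{proof}

\subsection{Maintaining the Hop Set}\label{sec:upperfinal}

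We maintain the union of the sets $F^R$ for $R=2^j$ with $0\le j\le\lceil\log(nW)\rceil$. Lemma~\ref{lem:range} shows that it is a hop set, and Lemmas~\ref{lem:links} and~\ref{lem:jumps} bound its size and recourse. Every step of the algorithm is a shortest-path computation or a greedy selection. This proves the following theorem.

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1$, let $1\le k\le\log n$ and $2\le b\le n$ be integers, and let $\mu=k+\log_bn$. There is a deterministic algorithm with polynomial update time that maintains an $(h,\eps)$-hop set of an undirected graph with weights in $\{1,\dots,W\}$, where
\[
h\le6\mu\,\lceil576k/\eps\rceil^{k-1}.
\]
The hop set has size $O(\mu b\,n^{1+1/k}\log(nW))$, and the amortized recourse is $O(\mu b^2\,n^{1/k}\,\eps^{-1}\log^2(nW))$.
\end{theorem}

The two bounds stated in the introduction are the cases $b=\lceil n^{\delta/3}\rceil$ (for $\delta\le1$) and $b=2$.

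\section{Lower Bound on the Recourse}\label{sec:lower}

Throughout this section we fix integers $k\ge1$ and $\ell\ge2$ and parameters $\eps$ and $h$ with
\begin{equation}\label{eq:params}
8\eps k\ell\le1\qquad\text{and}\qquad h<\ell^k/4.
\end{equation}
We leave some choices in the construction open, because we will make them in two different ways.

\subsection{Gadgets and Wirings}

For $1\le j\le k$, choose a finite abelian group $Z_j$ and an $\ell$-convex set $D_j\subseteq Z_j$ of \emph{directions}. Let $Z_0=\{0\}$ and $\Phi=|Z_1|\cdots|Z_k|$. We define weighted graphs $\Gamma_0,\dots,\Gamma_k$, called \emph{gadgets}. The gadget $\Gamma_j$ has one \emph{entry} and one \emph{exit} for each element of $Z_j$. The gadget $\Gamma_0$ is a single node, which is both its entry and its exit.

A \emph{cell} of level $j\ge1$ consists of a copy of $\Gamma_{j-1}$ and additional nodes, called \emph{in-junctions} and \emph{out-junctions}. Every $a\in D_j$ is assigned an in-junction $\jin(a)$ and an out-junction $\jout(a)$, and every junction is assigned to at least one direction. All cells of one level are identical. A cell of level $1$ has one junction of each kind.

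The gadget $\Gamma_j$ has a \emph{slot} $(t,x)$ for every $0\le t\le\ell+1$ and $x\in Z_j$. Slot $(0,x)$ holds entry $x$, slot $(\ell+1,x)$ holds exit $x$, and every other slot holds a cell of level $j$. The \emph{edges of level $j$} have weight $\ell^{j-1}$ and come in two kinds.
\begin{itemize}
\item \emph{Connectors.} For $0\le t\le\ell$, $x\in Z_j$, and $a\in D_j$, a connector of direction $a$ leads from $\jout(a)$ in slot $(t,x)$ to $\jin(a)$ in slot $(t+1,x+a)$. An entry or exit plays the role of all junctions of its slot.
\item \emph{Attachments.} In every cell, each in-junction has one edge to an entry of the copy of $\Gamma_{j-1}$, and each out-junction has one edge from an exit of that copy. These entries and exits are determined by a \emph{seed} $z_j\in Z_{j-1}$, shared by all cells of level $j$.
\end{itemize}
The \emph{switches} are all attachments of in-junctions, together with those attachments of out-junctions that depend on the seed. The edges are undirected. The words ``from'' and ``to'' only specify which way is \emph{forward}.

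For $x\in Z_j$ and $a\in D_j$, the \emph{line} $(x,a)$ of a copy of $\Gamma_j$ leads from entry $x$ to exit $x+(\ell+1)a$. It consists of $\ell+1$ connectors of direction $a$ and passes through the cells in the slots $(t,x+ta)$ for $1\le t\le\ell$. We call it a line of level $j$. Every connector lies on exactly one line. By convexity, a line is determined by its entry and exit.

\begin{definition}\label{def:wiring}
The choices above form a \emph{$(Q,s)$-wiring} if the following conditions hold.
\begin{enumerate}
\item[(i)] Every cell has at most $s$ switches, and $|D_j|\le|Z_{j-1}|$ for $j\ge2$.
\item[(ii)] For every choice of seeds there are sets $D_j^*\subseteq D_j$ of exactly $Q$ \emph{active} directions, where $D_j^*$ depends only on $z_1,\dots,z_j$.
\item[(iii)] For $j\ge2$ there is a map $\theta_j\colon D_{j-1}\to Z_{j-1}$, independent of the seeds, with the following property. For every choice of seeds there is a bijection $a\mapsto a^+$ from $D_{j-1}^*$ to $D_j^*$ such that $\jin(a^+)$ and $\jout(a^+)$ are attached to the entry and the exit of the line $(z_j+\theta_j(a),a)$ of $\Gamma_{j-1}$.
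\end{enumerate}
\end{definition}

Fix a $(Q,s)$-wiring. Given the seeds, a line is \emph{active} if its direction is active. An active line of level $j\ge2$ with direction $a^+$ has $\ell$ \emph{children}, namely the lines $(z_j+\theta_j(a),a)$ inside its $\ell$ cells. The children of an active line of level $1$ are the $\ell$ copies of $\Gamma_0$ in its cells, which we call \emph{leaves}. An active line of level $j$ is thus the root of a tree with $\ell^j$ leaves.

Let $\Lambda_0=0$ and $\Lambda_j=\ell\Lambda_{j-1}+(3\ell+1)\ell^{j-1}$, so that $\Lambda_k=k(3\ell+1)\ell^{k-1}\le4k\ell^k$. By induction, the nodes of $\Gamma_j$ can be given heights such that entries have height $0$, exits have height $\Lambda_j$, and a forward step along an edge increases the height by its weight. Consequently, a walk from an entry to an exit of $\Gamma_k$ has weight
\begin{equation}\label{eq:height}
\Lambda_k+2\cdot(\text{total weight of its backward steps}).
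\end{equation}
An active line of level $k$ and its descendants, joined by attachments, form a forward path. The entry and the exit of the line are therefore at distance exactly $\Lambda_k$.

\subsection{The Update Sequence}

We make $\Gamma_k$ unweighted by replacing each edge of weight $w$ with a path of $w$ edges. For a switch, the $w-1$ edges nearest to its junction are permanent. Only the last edge depends on the seed, so a single update inserts or deletes a switch. We keep the term \emph{gadget edge} for the edges before subdivision.

Let $G[z_1,\dots,z_i]$ be the graph in which the switches of levels $1,\dots,i$ are set according to these seeds and all other switches are absent. The initial graph $G[\,]$ has no switches. The update sequence is generated by \textsc{Run}$(1)$.

\begin{procedure}[\textsc{Run}$(j)$]
For every $z_j\in Z_{j-1}$, do the following.
\begin{enumerate}
\item Insert the switches given by $z_j$ in all cells of level $j$.
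\item If $j<k$, call \textsc{Run}$(j+1)$. If $j=k$, call the current time a \emph{peak}.
\item Delete the switches of level $j$.
\end{enumerate}
\end{procedure}

The sequence has exactly one peak for each seed vector $(z_1,\dots,z_k)$, and it ends with $G[\,]$.

\begin{lemma}\label{lem:size}
The graph has at most $4k\ell^k\Phi$ nodes, and the sequence has at most $4s\ell^k\Phi$ updates.
\end{lemma}

\begin{proof}
There are $\ell^{k-j}\prod_{i>j}|Z_i|$ copies of $\Gamma_j$. A copy of $\Gamma_1$ has $(3\ell+2)|Z_1|\le4\ell|Z_1|$ nodes. For $j\ge2$, a copy of $\Gamma_j$ has at most $(3\ell+1)|Z_j||D_j|$ edges of level $j$. Each of them accounts for at most $\ell^{j-1}$ subdivision nodes and junctions. Including the entries and exits, the copy has at most $4\ell^j|Z_j||Z_{j-1}|$ nodes outside its copies of $\Gamma_{j-1}$. Every level thus contributes at most $4\ell^k\Phi$ nodes.

There are $\ell^{k-j+1}\prod_{i\ge j}|Z_i|$ cells of level $j$, and their switches are inserted and deleted $\prod_{i<j}|Z_i|$ times. The number of updates is at most $\sum_{j=1}^k2s\ell^{k-j+1}\Phi\le4s\ell^k\Phi$.
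\end{proof}

\subsection{Each Hop Set Edge Helps Rarely}

Fix any sequence of $(h,\eps)$-hop sets for this update sequence. A \emph{shortcut} is a hop set edge together with a maximal time interval in which it is present, called its \emph{lifetime}. We consider only shortcuts whose lifetime contains a peak.

If the lifetime contains time $0$, the \emph{prefix} of the shortcut is the empty sequence. Otherwise its prefix is the longest common prefix $(z_1,\dots,z_i)$ of the seed vectors of the peaks in its lifetime. In both cases the graph of the prefix occurs during the lifetime. This is clear if the prefix is empty or has length $k$. In the remaining case the lifetime contains two peaks that first differ in $z_{i+1}$, and $G[z_1,\dots,z_i]$ occurs between them.

Fix a shortest path between the endpoints of the shortcut in the graph of its prefix, and call it the \emph{expansion} of the shortcut. Its length is at most the weight of the shortcut, and it exists at every peak of the lifetime. The \emph{trace} of the shortcut is the sequence of gadget edges that the expansion traverses completely.

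\begin{definition}
A shortcut \emph{helps} a line of level $j$ if its trace contains a switch of level $j$, and the first or the last connector of level $j$ in its trace lies on that line.
\end{definition}

A shortcut whose prefix has length $i$ helps at most two lines of each level $j\le i$, and no line of a higher level.

Consider the following experiment. Choose a peak uniformly at random and then a uniformly random active line $\Pi_k$ of level $k$. For $j=k,\dots,1$, let $\Pi_{j-1}$ be a uniformly random child of $\Pi_j$. A shortcut is \emph{useful} if it is present at the chosen peak and helps one of $\Pi_1,\dots,\Pi_k$.

\begin{lemma}\label{lem:rare}
Every shortcut is useful with probability at most $4/(Q\Phi)$. A shortcut that is present at time $0$ is never useful.
\end{lemma}

\begin{proof}
The second claim holds because such a shortcut has an empty prefix.

For the first claim, let $N_i=Q\ell^{k-i}\prod_{j\ge i}|Z_j|$ be the number of active lines of level $i$ in all copies of $\Gamma_i$. We show that, conditioned on $z_1,\dots,z_i$, the line $\Pi_i$ is uniform among them. This holds for $i=k$. Assume it for $i+1$, where $i\ge1$, and condition on $z_1,\dots,z_{i+1}$. Choosing an active line of level $i+1$ and one of its cells is the same as choosing a cell of level $i+1$ and an active direction $a^+$. The cell and the direction $a\in D_i^*$ are therefore uniform and independent, whatever the value of $z_{i+1}$. The line $\Pi_i$ is $(z_{i+1}+\theta_{i+1}(a),a)$ inside this cell. Averaging over $z_{i+1}\in Z_i$ makes its entry uniform as well, which completes the induction.

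Now take a shortcut with prefix $(z_1,\dots,z_i)$. It can be useful only if the chosen peak has this prefix, which happens with probability $1/\prod_{j<i}|Z_j|$. Condition on this event. By Definition~\ref{def:wiring}(iii), a line is a child of at most one active line. For $1\le j\le i$, the line $\Pi_j$ therefore takes each value with probability at most $1/(N_i\ell^{i-j})$. The shortcut is thus useful with probability at most
\[
\frac{1}{\prod_{j<i}|Z_j|}\sum_{j=1}^{i}\frac{2}{N_i\ell^{i-j}}=\sum_{j=1}^{i}\frac{2}{Q\Phi\,\ell^{k-j}}\le\frac{4}{Q\Phi}.\qedhere
\]
\end{proof}

\subsection{Every Line Needs Help}

\begin{lemma}\label{lem:need}
Fix a peak and an active line $\Pi$ of level $k$. At least $\ell^k/4$ leaves in the tree of $\Pi$ have an ancestor that is helped by a shortcut present at this peak.
\end{lemma}

\begin{proof}
The graph and the hop set together contain a path from the entry to the exit of $\Pi$ with at most $h$ hops and weight at most $(1+\eps)\Lambda_k$. The proof has three steps.

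\emph{Step 1: a walk with few marks.} Replace every shortcut on the path by its expansion. Between two consecutive visits to nodes that are not subdivision nodes, the resulting walk either crosses one gadget edge or returns to the node it left. The crossings form a walk $\omega$ in $\Gamma_k$ from the entry to the exit of $\Pi$, and its weight is at most $(1+\eps)\Lambda_k$.

We cut $\omega$ into \emph{pieces}. The crossings that lie entirely within one hop form a piece. A crossing that has the boundary between two hops in its interior forms a piece by itself. There are at most $2h-1$ pieces. A piece with more than one edge is the trace of a shortcut present at the peak, possibly reversed. A \emph{point} of $\omega$ is a position in its sequence of nodes, and a point is \emph{marked} if a piece starts or ends there. There are at most $2h<\ell^k/2$ marked points.

\emph{Step 2: the walk follows most of the tree.} Going down the tree of $\Pi$, we assign subwalks of $\omega$ to lines. The subwalk of a line will lead from its entry to its exit inside its gadget. The line $\Pi$ receives all of $\omega$.

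Suppose that a line of level $j$ and direction $a$ has received a subwalk. If the subwalk takes an edge of level $j$ backward, we call the line \emph{spoiled} and assign nothing to its descendants. Otherwise the subwalk takes exactly $\ell+1$ connectors of level $j$. Between two consecutive ones it takes a switch, a walk inside a copy of $\Gamma_{j-1}$, and the attachment of an out-junction. The directions of the connectors add up to $(\ell+1)a$. By convexity they all equal $a$, so these are the connectors of the line. The subwalk therefore enters each cell of the line at $\jin(a)$ and leaves it at $\jout(a)$. The part inside the copy of $\Gamma_{j-1}$ leads from the entry to the exit of the child, and we assign it to that child. For $j=1$ this part is a single point.

The subwalks of the spoiled lines are disjoint. A spoiled line of level $j$ has $\ell^j$ leaves, and its subwalk contains a backward step of weight $\ell^{j-1}$. By~\eqref{eq:height} and~\eqref{eq:params}, the number of leaves below spoiled lines is at most
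\[
\ell\cdot\frac{\eps\Lambda_k}{2}\le2\eps k\ell^{k+1}\le\frac{\ell^k}{4}.
\]

\emph{Step 3: marks propagate downward.} The \emph{window} of $\Pi$ is $\omega$. The window of any other line or leaf that has a subwalk is this subwalk extended by the attachment before it and the attachment after it. Consider a line of level $j$ that is not spoiled, that is not helped by any shortcut present at the peak, and whose window contains a marked point. We claim that the window of each of its children contains a marked point.

The connectors $e_0,\dots,e_\ell$ of the line split the points of its window into zones $0,\dots,\ell+1$, where $e_t$ lies between zones $t$ and $t+1$. No zone contains a connector of level $j$, and zones $1,\dots,\ell$ are the windows of the children. If the claim fails, then some zone $t\in\{1,\dots,\ell\}$ has no marked point but is adjacent to a zone that has one. Suppose that this is zone $t-1$. The piece that starts at the last marked point of zone $t-1$ contains $e_{t-1}$, all of zone $t$, and $e_t$. It is therefore the trace of a shortcut. It contains the switch of level $j$ at the start of zone $t$, and its first connector of level $j$ is $e_{t-1}$. The shortcut thus helps the line, a contradiction. If the adjacent zone is $t+1$, the same argument applies to the piece that ends at its first marked point, whose last connector of level $j$ is $e_t$. This proves the claim.

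The first point of $\omega$ is marked. By the claim, every leaf with no spoiled and no helped ancestor has a marked point in its window. The windows of distinct leaves are disjoint, so there are fewer than $\ell^k/2$ such leaves. At most $\ell^k/4$ leaves have a spoiled ancestor. At least $\ell^k/4$ leaves remain, and each has a helped ancestor.
\end{proof}

\subsection{Final Steps}

\begin{lemma}\label{lem:general}
Assume~\eqref{eq:params}, and suppose that there is a $(Q,s)$-wiring with $4k\ell^k\Phi\le n$. Then maintaining an $(h,\eps)$-hop set of an unweighted $n$-node graph requires amortized recourse at least $Q/(64s\ell^k)$, even if the updates are known in advance.
\end{lemma}

\begin{proof}
Add isolated nodes until there are $n$ nodes. By Lemma~\ref{lem:need}, some shortcut is useful with probability at least $1/4$. By Lemma~\ref{lem:rare}, there are then at least $Q\Phi/16$ shortcuts that are not present at time $0$. Each of them is inserted during the sequence, which has at most $4s\ell^k\Phi$ updates. This holds for every sequence of hop sets, whatever the initial one. Since the update sequence ends with its initial graph, we can repeat it until the additive term $C$ is negligible.
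\end{proof}

Our first wiring has a single switch per cell.

\begin{theorem}\label{thm:lower}
Fix an integer $k\ge1$ and constants $\delta>0$ and $0<\eps\le1/(16k)$. For all sufficiently large $n$ and all $h<\frac14(16k\eps)^{-k}$, maintaining an $(h,\eps)$-hop set of an unweighted undirected $n$-node graph requires amortized recourse greater than $n^{1/k-\delta}$. This holds for hop sets of any size and even if the updates are known in advance.
\end{theorem}

\begin{proof}
Let $\ell=\lfloor1/(8k\eps)\rfloor$. Then $\ell\ge2$ and $\ell\ge1/(16k\eps)$, so~\eqref{eq:params} holds. Choose a constant $p\ge3$ such that $\sigma=(p/(p-2))^k$ satisfies $1/(k\sigma)>1/k-\delta$. For an integer $q$, apply Lemma~\ref{lem:convex}(a) level by level to obtain $\ell$-convex sets with $|D_1|=q$ and $|D_j|=|Z_{j-1}|$ for $j\ge2$. Then $|Z_j|=O(q^\sigma)$ for all $j$, where the constant depends on $k$, $\ell$, and $p$.

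For $j\ge2$, fix a bijection $\psi_j\colon Z_{j-1}\to D_j$. A cell of level $j$ has a single in-junction, attached to entry $z_j$. For every $y\in Z_{j-1}$ it has a separate out-junction $\jout(\psi_j(y))$, permanently attached to exit $y$. Let $D_1^*=D_1$ and $\theta_j=0$. For $a\in D_{j-1}^*$, define
\[
a^+=\psi_j\bigl(z_j+(\ell+1)a\bigr).
\]
This map is injective by convexity, and we let $D_j^*$ be its image. The junctions $\jin(a^+)$ and $\jout(a^+)$ are attached to the ends of the line $(z_j,a)$. We have thus defined a $(q,1)$-wiring.

It satisfies $4k\ell^k\Phi=O(q^{k\sigma})$, so we can take $q=\Omega(n^{1/(k\sigma)})$. Lemma~\ref{lem:general} gives amortized recourse at least $q/(64\ell^k)$, which exceeds $n^{1/k-\delta}$ for large $n$.
\end{proof}

\section{The Trade-Off in Two Settings}\label{sec:tight}

In this section $W$ is bounded by a fixed polynomial in $n$.

\subsection{Constantly Many Hops}

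\begin{theorem}\label{thm:constant}
Let $0<\gamma<1$ be such that $1/\gamma$ is not an integer, and let $k=\lfloor1/\gamma\rfloor$. There are constants $c_1,c_2>0$, depending only on $\gamma$, with the following property. For every fixed $0<\eps\le1/(16k)$ and all sufficiently large $n$, the smallest $h$ for which an $(h,\eps)$-hop set can be maintained with amortized recourse $n^\gamma$ satisfies
\[
c_1\eps^{-k}\le h\le c_2\eps^{-k}.
\]
\end{theorem}

\begin{proof}
We have $1/(k+1)<\gamma<1/k$. The lower bound is Theorem~\ref{thm:lower} with $\delta=1/k-\gamma$. For the upper bound, let $\delta'=(\gamma-1/(k+1))/3$ and apply Theorem~\ref{thm:upper} with $k+1$ in place of $k$ and $b=\lceil n^{\delta'}\rceil$. Then $\mu\le k+1+1/\delta'$, so $h=O_\gamma(\eps^{-k})$. The amortized recourse is $O(n^{\gamma-\delta'}\eps^{-1}\log^2n)$, which is at most $n^\gamma$ for large $n$.
\end{proof}

\subsection{Subpolynomial Hops and Recourse}

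In the first wiring the groups grow from level to level, which is too costly when $k$ is large. Our second wiring switches both entries and exits and uses the same group at every level.

\begin{theorem}\label{thm:subpoly}
Let $n^{-o(1)}\le\eps\le1/\log n$. The smallest $h$ for which an $(h,\eps)$-hop set can be maintained with amortized recourse $h$ is $2^{\Theta(\sqrt{\log n\,\log(1/\eps)})}$.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $b=2$ and $k=\lceil\sqrt{\log n/\log(1/\eps)}\,\rceil$. Since $k\le\log n\le1/\eps$, the hop bound is $\eps^{-O(k)}$ and the recourse is $n^{1/k}\eps^{-O(1)}$. Both are $2^{O(\sqrt{\log n\log(1/\eps)})}$.

For the lower bound, let
\[
\ell=\Bigl\lfloor\frac{1}{8\sqrt\eps}\Bigr\rfloor,\qquad k=\Bigl\lfloor\frac16\sqrt{\frac{\log n}{\log\ell}}\Bigr\rfloor,\qquad q=\ell^{2k}.
\]
For large $n$ we have $\ell\ge2$ and $1\le k\le\sqrt{\log n}\le1/\sqrt\eps$, so $8\eps k\ell\le1$. At every level, use the group and the directions of Lemma~\ref{lem:convex}(b), and make all $q^2$ directions active. A cell of level $j\ge2$ has in-junctions $1,\dots,q$ and out-junctions $1,\dots,q$. The direction $a=(\alpha,\alpha^2,\beta,\beta^2)$ is assigned in-junction $\alpha$ and out-junction $\beta$. We attach
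\begin{align*}
&\text{in-junction }\alpha\text{ to entry }z_j-(\ell+1)(\alpha,\alpha^2,0,0),\\
&\text{out-junction }\beta\text{ to exit }z_j+(\ell+1)(0,0,\beta,\beta^2).
\end{align*}
These are the ends of the line $(z_j+\theta_j(a),a)$ for $\theta_j(a)=-(\ell+1)(\alpha,\alpha^2,0,0)$. With $a^+=a$ we obtain a $(q^2,2q)$-wiring.

Each group has order $((\ell+1)q^2)^4\le\ell^{16k+8}$. Hence $4k\ell^k\Phi\le\ell^{16k^2+11k}\le\ell^{36k^2}\le n$. By Lemma~\ref{lem:general}, either the hop bound is at least $\ell^k/4$ or the amortized recourse is at least $q/(128\ell^k)=\ell^k/128$. Finally, $\ell^k=2^{\Omega(\sqrt{\log n\log(1/\eps)})}$.
\end{proof}

\section{Conclusion and Open Problems}

For small fixed $\eps$ and nonintegral $1/\gamma$, amortized recourse $n^\gamma$ makes the hop bound a polynomial in $1/\eps$ of degree $\lfloor1/\gamma\rfloor$. This degree is exponentially larger than the one for static hop sets of size $n^{1+\gamma}$.

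Several questions remain. Our lower bounds also apply to worst-case recourse, but our algorithm is amortized, and we do not know whether the same thresholds hold in the worst case. Our lower bound uses at most $O(1/\eps)$ levels, so it leaves open whether polylogarithmic hops and polylogarithmic recourse can be achieved together for constant $\eps$. Finally, the proof relies on every hop set edge joining two nodes of the graph. It would be interesting to know whether auxiliary nodes change the trade-off.

\appendix
\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}

(a) Let $r=\lceil(pN)^{1/(p-2)}\rceil\le2(pN)^{1/(p-2)}$. The $r^p$ vectors in $\{1,\dots,r\}^p$ have at most $pr^2$ different squared norms. Some sphere around the origin therefore contains at least $r^{p-2}/p\ge N$ of them. Let $D$ consist of $N$ of these vectors, viewed in $\mathbb Z_{(\ell+1)r}^p$. This group has order at most $(2\ell+2)^p(pN)^{p/(p-2)}$. A sum of $\ell+1$ vectors of $D$ has all coordinates in $\{1,\dots,(\ell+1)r\}$. If $a_0+\dots+a_\ell=(\ell+1)a$ holds in the group, it thus holds over the integers. Since all the vectors have the same norm,
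\[
\sum_{i=0}^{\ell}\|a_i-a\|^2=2(\ell+1)\|a\|^2-2\Bigl\langle\sum_{i=0}^{\ell}a_i,\,a\Bigr\rangle=0.
\]

(b) The coordinates of a sum of $\ell+1$ directions lie in $\{1,\dots,(\ell+1)q^2\}$, so the equation again holds over the integers. From $\sum_i\alpha_i=(\ell+1)\alpha$ and $\sum_i\alpha_i^2=(\ell+1)\alpha^2$ we get $\sum_i(\alpha_i-\alpha)^2=0$. The same argument applies to $\beta$. \qed

\begin{thebibliography}{FGNS23}
\small
\bibitem[AB17]{AB17} A. Abboud and G. Bodwin. The 4/3 additive spanner exponent is tight. \emph{J. ACM} 64(4), 2017.
\bibitem[ABP18]{ABP18} A. Abboud, G. Bodwin, and S. Pettie. A hierarchy of lower bounds for sublinear additive spanners. \emph{SIAM J. Comput.} 47(6), 2018. arXiv:1607.07497.
\bibitem[ABD+25]{ABD25} V. Ashvinkumar, A. Bernstein, C. Deng, J. Gao, and N. Wein. Low sensitivity hopsets. \emph{ITCS}, 2025. arXiv:2407.10249.
\bibitem[Beh46]{Beh46} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32(12), 1946.
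\bibitem[BHG+21]{BHG21} T. Bergamaschi, M. Henzinger, M. Probst Gutenberg, V. Vassilevska Williams, and N. Wein. New techniques and fine-grained hardness for dynamic near-additive spanners. \emph{SODA}, 2021. arXiv:2010.10134.
\bibitem[BC16]{BC16} A. Bernstein and S. Chechik. Deterministic decremental single source shortest paths: beyond the $O(mn)$ bound. \emph{STOC}, 2016.
\bibitem[BFN22]{BFN22} J. van den Brand, S. Forster, and Y. Nazari. Fast deterministic fully dynamic distance approximation. \emph{FOCS}, 2022. arXiv:2111.03361.
\bibitem[CGH+20]{CGH20} L. Chen, G. Goranci, M. Henzinger, R. Peng, and T. Saranurak. Fast dynamic cuts, distances and effective resistances via vertex sparsifiers. \emph{FOCS}, 2020.
\bibitem[Coh00]{Coh00} E. Cohen. Polylog-time and near-linear work approximation scheme for undirected shortest paths. \emph{J. ACM} 47(1), 2000.
\bibitem[EN16]{EN16} M. Elkin and O. Neiman. Hopsets with constant hopbound, and applications to approximate shortest paths. \emph{FOCS}, 2016. arXiv:1605.04538.
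\bibitem[EN19]{EN19} M. Elkin and O. Neiman. Linear-size hopsets with small hopbound, and constant-hopbound hopsets in RNC. \emph{SPAA}, 2019.
\bibitem[EP04]{EP04} M. Elkin and D. Peleg. $(1+\eps,\beta)$-spanner constructions for general graphs. \emph{SIAM J. Comput.} 33(3), 2004.
\bibitem[FGNS23]{FGNS23} S. Forster, G. Goranci, Y. Nazari, and A. Skarlatos. Bootstrapping dynamic distance oracles. \emph{ESA}, 2023.
\bibitem[HLS24]{HLS24} B. Haeupler, Y. Long, and T. Saranurak. Dynamic deterministic constant-approximate distance oracles with $n^\eps$ worst-case update time. \emph{FOCS}, 2024.
\bibitem[HK95]{HK95} M. Henzinger and V. King. Fully dynamic biconnectivity and transitive closure. \emph{FOCS}, 1995.
\bibitem[HKN14]{HKN14} M. Henzinger, S. Krinninger, and D. Nanongkai. Decremental single-source shortest paths on undirected graphs in near-linear total update time. \emph{FOCS}, 2014.
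\bibitem[HKN16]{HKN16} M. Henzinger, S. Krinninger, and D. Nanongkai. A deterministic almost-tight distributed algorithm for approximating single-source shortest paths. \emph{STOC}, 2016. arXiv:1504.07056.
\bibitem[Hes03]{Hes03} W. Hesse. Directed graphs requiring large numbers of shortcuts. \emph{SODA}, 2003.
\bibitem[HP19]{HP19} S.-E. Huang and S. Pettie. Thorup--Zwick emulators are universally optimal hopsets. \emph{Inf. Process. Lett.} 142, 2019.
\bibitem[{\L}N22]{LN22} J. {\L}\k{a}cki and Y. Nazari. Near-optimal decremental hopsets with applications. \emph{ICALP}, 2022. arXiv:2009.08416.
\bibitem[PD06]{PD06} M. P\u{a}tra\c{s}cu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. \emph{SIAM J. Comput.} 35(4), 2006.
\bibitem[TZ06]{TZ06} M. Thorup and U. Zwick. Spanners and emulators with sublinear distance errors. \emph{SODA}, 2006.
\end{thebibliography}

\end{document}
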